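# Shallow ReLU Networks Need Surprisingly Many Activation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network has at least as many activation regions as the function it computes has linear regions, and for generic weights the two notions nearly agree. We ask how far apart they must be when the function is prescribed and the network may be chosen freely. We answer this question for two-dimensional inputs. For each fixed $L\ge2$, the hardest functions with $p$ linear regions require $\Theta(p^{L/(L-1)})$ activation regions from networks with $L$ hidden layers and unlimited width. With unlimited depth, the answer is $\Theta(p\log p/\log\log p)$, and the minimum for each individual function is within a constant factor of the size of its smallest linear decision tree. Depth is known to raise the number of activation regions a network can have. Our results show that it also lowers the number a network must have.

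## 1 Introduction

A ReLU network divides its input space in two ways. Its *linear regions* are the pieces on which the computed function is affine, and they depend only on that function. Its *activation regions* are the pieces on which no neuron switches, and they depend on how the function is computed. Hanin and Rolnick [9] separated these notions. They proved that activation regions are never fewer than linear regions, and that for generic parameters distinct activation regions carry distinct gradients unless a whole layer is off.

When the function is given, the parameters can no longer be assumed generic. For example, $\max\{\frac12,x_1,x_2\}$ has three linear regions in the unit square, but every network computing it has at least four activation regions. Some neuron must switch where the function does not bend. This suggests a question:

> *How many activation regions does it take to compute a function with $p$ linear regions?*

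In one dimension the answer is $p$. We treat the plane, which is the first nontrivial case and the setting of the cross-sections counted in [9]. We prove the following.

- With $L\geq 2$ hidden layers of arbitrary width, the worst case is
$$\#\text{activation regions}\;\asymp_L\;p^{L/(L-1)}.$$
Thus two hidden layers need $p^2$ regions, three need $p^{3/2}$, and every further layer saves a power of $p$ (Theorem 4).
- With unlimited depth, networks and linear decision trees need the same number of regions up to a constant factor, function by function (Theorem 5).
- Combined with theorems of Tóth, this gives the worst case $\Theta(p\log p/\log\log p)$ at unlimited depth (Corollary 6). No architecture keeps the two counts proportional for all functions.
- In three dimensions, the equivalence with trees fails by a quadratic amount (Proposition 7).

The extra regions appear because a neuron placed to bend the function in one spot goes on switching along a whole line. Only neurons in earlier layers can deflect that line, and they have lines of their own. Each additional layer allows one more stage of localization.

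Section 2 gives definitions and three elementary lemmas. Section 3 states the fixed-depth theorem and explains its exponent. Section 4 treats unlimited depth. Complete proofs are in the appendices.

### 1.1 Relation to Prior Work

Region counting usually fixes an architecture and studies the maximum [13, 16, 17] or the mean [9] over parameters. Work on exact representation fixes a function and minimizes depth or size [1, 6, 10, 11]. We know of no earlier work that fixes the function and minimizes the number of activation regions.

The closest result is due to Zanotti [20], who computes every planar function with $p$ pieces using two hidden layers and $O(p)$ neurons. Those neurons switch along $O(p)$ lines, which gives the case $L=2$ of our upper bound. Measured by worst-case size, further layers therefore have little to offer in the plane. Measured by activation regions, every layer helps. Our Lemma 3 is a local form of the known obstruction to representation with one hidden layer [10, 14].

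It is well known that a ReLU network unfolds into a decision tree [3], and the counting algorithm of [9] works this way. Theorem 5 is a converse that preserves the number of regions up to a constant. In computational geometry these trees are called binary space partitions [15]. Tóth [18, 19] determined their worst-case size for disjoint segments, and Arya [2] proved size–height tradeoffs for axis-parallel cuts. Network depth differs from tree height, since one layer may make arbitrarily many cuts. Our upper bound uses cuttings [5, 7, 8], together with an alternating sum over faces related to the one in [20].

## 2 How to Think about Unavoidable Regions

### 2.1 The Activation Cost of a Function

Let $Q=[0,1]^2$ and $t_+=\max\{t,0\}$. A *crease point* of a continuous piecewise linear (CPWL) function $f:Q\to\mathbb R$ is a point near which $f$ is not affine. The *linear regions* of $f$ are the components of $\operatorname{int}Q$ with the crease points removed.

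Networks are fully connected, with arbitrary widths and real parameters. *Depth* means the number of hidden layers. We write $z(x)$ for the pre-activation of a neuron $z$, bias included, and $\mathcal N_k$ for the first $k$ hidden layers of $\mathcal N$.

**Definition 1 (Activation Regions).** The activation regions of $\mathcal N$ are the non-empty interiors of the sets
$$\{x\in Q:\ \operatorname{sgn}z(x)=a_z\text{ for every neuron }z\},\qquad a_z\in\{-1,0,1\}.$$
Their number is $R(\mathcal N)$. The network is *non-degenerate* if no neuron vanishes on an open subset of $Q$.

For non-degenerate networks this is the definition of [9]. Allowing the sign $0$ prevents an identically zero neuron from erasing all regions. Our lower bounds hold for all networks, and our upper bounds are attained by non-degenerate ones.

**Definition 2 (Activation Cost).** Set
$$A_L(f)=\min\{R(\mathcal N):\ \mathcal N\text{ has depth }L\text{ and equals }f\text{ on }Q\},\qquad A(f)=\min_LA_L(f).$$
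Let $A_L(p)$ and $A(p)$ be the suprema over all $f$ with at most $p$ linear regions.

Any input coordinate or post-activation $u$ is non-negative on $Q$. It can therefore be copied to the next layer by the neuron $(u+1)_+$, which never switches. We will freely let neurons, and the output, read from all earlier layers.

### 2.2 Activation Regions and Decision Trees

**Definition 3 (Decision Trees).** A decision tree starts from $Q$ and repeatedly splits one current polygon along a chord, called a *cut*. The final polygons are its *leaves*. Let $T(f)$ be the least number of leaves in a tree for which $f$ is affine on each leaf.

**Lemma 1 (Networks Are Trees).** *The activation regions of $\mathcal N$ are the interiors of the leaves of a decision tree, and they have at most $4R(\mathcal N)$ corners in total. For any two of them, some neuron is positive on one and negative on the other. In particular, $A(f)\ge T(f)$.*

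**Lemma 2 (Few Regions Give Few Edges).** *If $f$ has $p$ linear regions, then it is affine on each triangle of a triangulation of $Q$ with $O(p)$ edges.*

**Lemma 3 (The Last Layer Cannot End a Crease).** *Let $\mathcal N$ have depth $L$, and let $q$ lie in an activation region of $\mathcal N_{L-1}$. Then $u\mapsto\mathcal N(q+u)-\mathcal N(q-u)$ is linear near $0$.*

These lemmas are proved in Appendix A.

## 3 Main Result

### 3.1 Formal Statement

**Theorem 4 (Activation Cost at Fixed Depth).** *There are absolute constants $c,C>0$ such that, for all $L\ge2$ and $p\ge1$,*
$$\frac{c}{L^2}\,p^{L/(L-1)}\ \le\ A_L(p)\ \le\ C^L\,p^{L/(L-1)}.$$
*The upper bound is attained by non-degenerate networks with $O_L(p)$ neurons.*

The lower bound is proved in Appendix B and the upper bound in Appendix C.

**Remark 1.** The theorem separates every two consecutive depths, with no restriction on width. The hard functions for depth $L$ can be computed at depth $L+1$ with fewer regions by a factor $\Omega_L(p^{1/(L(L-1))})$. It also shows that achieving $p(\log p)^{O(1)}$ regions for all functions requires depth $\Omega(\log p/\log\log p)$.

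### 3.2 Geometric Intuition

Take about $p$ points on a parabola, and from each draw a tangent segment to the right. These segments are disjoint, so a function with $O(p)$ linear regions can have a crease along each. By Lemma 3, every point of tangency must be reached by the boundary of a neuron in one of the first $L-1$ layers.

However, a line through a typical point of tangency crosses a fixed fraction of the other segments, whatever its direction. Reaching all the points with the first layer thus costs about $p^2$ crossings.

A deeper network can first isolate $r$ groups of points, then $r$ subgroups inside each group, and so on. Each stage costs about $rp$ crossings, and $L-1$ stages suffice when $r^{L-1}=p$. To show that nothing does better, we cluster the points at $L-1$ scales. Some layer must then resolve one whole scale for a substantial share of the points.

### 3.3 Why Is This Exponent Attainable?

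A matching construction can spend only one layer on each stage. We build nested partitions of $Q$, with each cell divided into about $r$ smaller ones. For each cell $C$ the network computes a *guard* $\gamma_C\ge0$, which vanishes near $C$ and is positive farther away. If $M$ is large, a neuron $(h-M\gamma_C)_+$ switches only near $C$. One layer of such neurons produces the guards of all the children of $C$.

After $L-2$ layers there are about $p/r$ cells, each meeting about $r$ creases. The last two layers write $f$ as a signed sum of small tents, each guarded by a cell. This costs about $r^2$ regions per cell, or $rp$ in all.

The delicate case is a vertex where many creases meet. If the guarded neurons of every adjacent cell switched on curves around that vertex, the cost would be quadratic again. We therefore make the neighborhoods of those cells narrow to a point there.

## 4 Minimizing the Number of Activation Regions

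### 4.1 Unlimited Depth

A cut in a decision tree stops at the boundary of its polygon. A neuron is continuous, so a zero set that crosses a side must continue into the next polygon. In the plane, a deep enough network can dispose of these continuations at constant cost per cut.

**Theorem 5 (Networks Match Trees).** *For every CPWL function $f:Q\to\mathbb R$,*
$$T(f)\le A(f)\le170\,T(f).$$

The proof, in Appendix D, lines each polygon of the tree with a thin band of triangles. Later neurons pass through this band and then follow boundaries that already exist.

**Corollary 6 (Activation Cost at Unlimited Depth).** *As $p\to\infty$,*
$$A(p)=\Theta\!\left(\frac{p\log p}{\log\log p}\right).$$

### 4.2 The Effect of Input Dimension

The restriction of a network to a plane is a network of the same depth. Our lower bounds therefore apply to two-dimensional cross-sections in any input dimension. Theorem 5, in contrast, is special to the plane. Define $A$ and $T$ on a three-dimensional box in the same way, with planar cuts.

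**Proposition 7 (A Gap in Three Dimensions).** *For every $n$ there is a CPWL function on a box in $\mathbb R^3$ with $T(f)\le6n+2$ and $A(f)\ge(n+1)^2$.*

Corollary 6 and Proposition 7 are proved in Appendix E.

## 5 Conclusion

We have determined the order of the number of activation regions needed to compute planar functions with $p$ linear regions, at every fixed depth and at unlimited depth. The excess over $p$ falls with each layer but never becomes a constant factor.

These results concern exact representation. Our constructions use large, carefully coordinated weights, and we make no claim that training finds them. They do show that a small number of activation regions is not in itself evidence that depth is going unused: for some functions, only deep networks can have few regions.

## A Proofs of the Elementary Lemmas

**Proof of Lemma 1.** Insert the neurons one at a time, in order of layer. On each current region the earlier neurons have fixed signs, so the new neuron is affine there. Either its sign is constant, or it takes both signs and cuts the region along a chord. We begin with one region and four corners, and each cut adds one region and at most four corners. The output is affine on every final region. ∎

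**Proof of Lemma 2.** The creases and $\partial Q$ form a plane graph with $p$ bounded faces. Two affine functions that agree on two non-collinear rays are equal, so a crease cannot end or bend in $\operatorname{int} Q$ unless it meets other creases. We may thus take every vertex, except the corners of $Q$, to have degree at least three. Then $2E\ge3V-4$, while Euler's formula gives $E\le V+p-1$. Hence $V\le2p+2$. Complete the graph to a triangulation on the same vertices. ∎

**Proof of Lemma 3.** For small $u$, the function $\mathcal N(q+u)$ is affine plus a sum of terms $c_i\,\ell_i(u)_+$ with $\ell_i$ linear. Now use $\ell_i(u)_+-\ell_i(-u)_+=\ell_i(u)$. ∎

## B Proof of the Lower Bound in Theorem 4

Put $K=L-1$. Given $m$ disjoint segments in an open square, choose disjoint thin triangles in that square, each having one of the segments as a side. Their *pyramid function* equals the smallest barycentric coordinate on each triangle and is zero elsewhere. It has $3m+1$ linear regions, and every point of every segment is a crease point.

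### B.1 The Segments

Work in the square $Z=(-1,5)^2$. For $0<t<2$, let
$$s(t)=\{(x,\,2tx-t^2):\ t\le x\le2\}.$$
These segments lie in $Z$ and are tangent to the parabola $y=x^2$. They are disjoint, because the tangents at $t<t'$ meet at $x=(t+t')/2<t'$.

Let $0<b\le1$. We claim that every line through $(b,b^2)$ crosses, transversally and at interior points, either all $s(t)$ with $t\le0.1b$ or all $s(t)$ with $0.7b\le t\le0.8b$. This is clear for the vertical line. For a line of slope $2c$, its height above the tangent at $t$ is
$$g(x)=(b-t)^2+2(c-t)(x-b),$$
so $g(b)>0$. If $c\ge0.6b$ and $t\le0.1b$, then $g(t)=(b-t)(b+t-2c)<0$. If $c\le0.6b$ and $0.7b\le t\le0.8b$, then $g(1.5b)\le0.09b^2-0.1b^2<0$. This proves the claim.

Fix an integer $r\ge1$. For $j=1,\dots,r$ and $b=j/r$, define
$$\Phi_j(x,y)=(b+\lambda x,\ b^2+2b\lambda x+\lambda^2y).$$
This affine map preserves the parabola, and $\Phi_j(Z)$ shrinks to $(b,b^2)$ as $\lambda\to0$. Choose $0<\lambda<1/(2r)$ so small that the following hold.

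1. The sets $\Phi_j(Z)$ are disjoint subsets of $Z$, and no line meets three of them.
2. For every line meeting $\Phi_j(Z)$, there are at least $\lfloor j/10\rfloor$ indices $i$ such that the line crosses every $s(t)$ with $i/r\le t\le i/r+2\lambda$, transversally and at an interior point.

The first holds for small $\lambda$ because no three points of a parabola are collinear. If the second failed along a sequence $\lambda\to0$, a subsequence of the offending lines would converge to a line through some $(j/r,j^2/r^2)$. This contradicts the claim, since transversal interior crossings persist under small perturbations.

For a word $w=w_1\cdots w_k$ in $\{1,\dots,r\}$, put
$$\Phi_w=\Phi_{w_1}\circ\cdots\circ\Phi_{w_k},\qquad Z_w=\Phi_w(Z),\qquad t_w=\sum_{i=1}^k\lambda^{i-1}w_i/r.$$
Since $t_u+2\lambda^{|u|}\le2$, we have $\Phi_u(s(t_w))\subseteq s(t_{uw})$. Let $f_r$ be a pyramid function of the $r^K$ segments $s(t_w)$ with $|w|=K$. Applying $\Phi_u$ to property 2 gives:

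$$\text{If }|u|=k<K,\text{ a line meeting }Z_{uj}\text{ crosses at least }\lfloor j/10\rfloor r^{K-k-1}\text{ of the segments inside }Z_u.\tag{1}$$

### B.2 Counting Corners

**Lemma 8.** *Let $r\ge20K$, and identify $Z$ with a subsquare of $Q$ by scaling and translation. If a depth-$L$ network $\mathcal N$ equals $f_r$ on $Z$, then its activation regions have at least $r^{K+1}/(80K^2)$ corners in $Z$.*

*Proof.* Call a word $u$ of length $k$ *intact* if $Z_u$ lies in one activation region of $\mathcal N_k$. The empty word is intact.

No word $w$ of length $K$ is intact. Indeed, $q=(t_w,t_w^2)\in Z_w$ is a corner of the base of a pyramid. Near $\xi=0$, the function $f_r(q+\xi)-f_r(q-\xi)$ vanishes on an open cone but not identically. It is therefore not linear, and Lemma 3 applies.

At least half of the words of length $K$ have all their letters larger than $r/(2K)$. Each has a shortest non-intact prefix. Hence, for some $k<K$, there are at least $r^{k+1}/(2K)$ words $uj$ such that $|u|=k$, $u$ is intact, $uj$ is not, and $j>r/(2K)$.

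For each such word, some neuron in layer $k+1$ is affine on $Z_u$ and takes both signs on $Z_{uj}$. Its zero line $\ell$ meets $Z_{uj}$, and $\ell\cap Z_u$ avoids all activation regions of $\mathcal N$. By property 1, a pair $(u,\ell)$ arises from at most two values of $j$. By (1), the distinct pairs account for at least
$$\frac{r^{k+1}}{4K}\left\lfloor\frac r{20K}\right\rfloor r^{K-k-1}\ \ge\ \frac{r^{K+1}}{160K^2}$$
crossings with the segments.

The segments also avoid all activation regions, and the sets $Z_u$ with $|u|=k$ are disjoint. If $h$ of the lines cross a segment at the same point, they and the segment form $2(h+1)$ sectors of angle less than $\pi$. Each sector contains a corner of a region at that point. So there are at least twice as many corners as crossings. ∎

We may assume $p\ge4$. Let $r=\lfloor((p-1)/3)^{1/K}\rfloor$ and $n=\lfloor(p-1)/(3r^K)\rfloor$. Then $r\ge p^{1/K}/8$ and $nr^K\ge p/8$. Place $n$ copies of $f_r$ in disjoint subsquares of $Q$. The resulting function $f$ has $3nr^K+1\le p$ linear regions.

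If $r\ge20K$, Lemmas 1 and 8 give $A_L(f)\ge nr^{K+1}/(320K^2)$. If $r<20K$, the same inequality follows from $A_L(f)\ge nr^K$. In both cases $A_L(f)\ge c\,p^{1+1/K}/K^2$. ∎

## C Proof of the Upper Bound in Theorem 4

Again put $K=L-1$. Let $G$ be the triangulation from Lemma 2, with $n=O(p)$ edges, and let $r=\lceil n^{1/K}\rceil$. Norms and distances are $\ell^1$, so distances to convex polygons are CPWL. We repeatedly use the following standard error bound.

**(★)** *Let $a,b$ be CPWL on a finite union of compact convex polygons. If $b\ge0$, and $a\le0$ wherever $b=0$, then $a\le Bb$ for some constant $B>0$.*

To prove it, check the inequality at the vertices of a triangulation on which both functions are affine. Constants obtained this way will affect the weights of the network but none of our counts.

### C.1 Nested Cells

Fix a direction that is not parallel to any line through two vertices of $G$. A *wall* is a segment in this direction. A *trapezoid* is a convex polygon in $Q$ bounded by at most two walls and by two further sides, each lying on an edge of $G$ or a side of $Q$.

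The next lemma is standard [5, 7, 8]. We include a proof because we need this shape of cell, and our edges may share endpoints.

**Lemma 9 (Cuttings).** *Suppose $m$ edges of $G$ meet the interior of a trapezoid $C$, and let $t\ge2$. Then $C$ can be partitioned into $O(1+m/t)$ trapezoids whose interiors each meet at most $t$ edges.*

*Proof.* Clip these edges to $C$, and sample each independently with probability $q=1/t$. From every endpoint of a sampled segment, draw a wall in both directions until it hits a sampled segment or $\partial C$. This gives $O(1+qm)$ trapezoids in expectation.

Consider a possible trapezoid $\Delta$ whose interior meets $w$ segments. It appears exactly when none of these is sampled and an independent event $E_\Delta$ occurs. This event says that the other sampled segments supply both non-wall sides of $\Delta$ and an endpoint on each of its walls, except for sides lying in $\partial C$. It is increasing and is witnessed by at most four segments. Discarding each sampled segment with probability $1/2$ therefore shows that $\mathbb P_q(E_\Delta)\le16\,\mathbb P_{q/2}(E_\Delta)$. Since $1-q\le(1-q/2)e^{-q/2}$,
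$$\mathbb P_q(\Delta\text{ appears})\le16e^{-qw/2}\,\mathbb P_{q/2}(\Delta\text{ appears}).$$
Summing over $\Delta$, we find a sample for which $\sum_\Delta(1+qw_\Delta)^2=O(1+qm)$.

Divide each $\Delta$ by walls into $O(1+w_\Delta/t)$ slabs, with at most $t/2$ segment endpoints strictly between consecutive walls. In each slab, the segments that have no such endpoint and meet its interior run from one wall to the other. Cut along every $\lceil t/2\rceil$-th of them. This divides $\Delta$ into $O((1+w_\Delta/t)^2)$ trapezoids of the required kind. ∎

We now define *cells* of levels $0,\dots,K-1$. The only cell of level $0$ is $Q$. To obtain level $k$, apply Lemma 9 with $t=r^{K-k}$ to each cell of level $k-1$, after splitting $Q$ into three trapezoids in the first step. Then split each resulting trapezoid by a wall whose line contains no vertex of $G$.

Every cell has $O(r)$ children. The interior of a cell of level $K-1$ meets at most $r$ edges of $G$, and hence at most $2r+1$ triangles.

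Because of the last split, a cell of positive level has at most one corner that is a vertex of $G$. We call this corner its *apex*. By convention, $Q$ has no apex.

On each level, a point $u$ belongs to at most four cells of which it is not the apex. If $u$ is a vertex of $G$, such cells of positive level have angle at least $\pi$ at $u$. Otherwise, all cell boundaries through $u$ lie on two lines: the wall line through $u$, and the line of the edge of $G$ through $u$, if there is one.

Call two cells, possibly equal or of different levels, *linked* if they share a point other than a common apex.

**Lemma 10.** *The number of linked pairs is at most $2^{O(L)}r^{K-1}$.*

*Proof.* There are $2^{O(L)}r^{K-1}$ cells, so it suffices to charge $O(K)$ pairs to each. If the interiors of two cells meet, then the cells are equal or one is an ancestor of the other.

Otherwise they meet in a segment or a point. An endpoint of a common segment is a corner of one of the cells. Given that cell, that corner and the side along which the segment runs, there is at most one partner on each level.

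If they meet in a single point $u$, name them $C,C'$ so that $u$ is a corner of $C$ and is not the apex of $C'$. Given $C$ and $u$, there are at most four choices of $C'$ on each level. ∎

Put $d_C(x)=|x-v|$ if $C$ has apex $v$, and $d_C=1$ if it has none. Define
$$N_\varepsilon(C)=\{x\in Q:\ \operatorname{dist}(x,C)\le\varepsilon\,d_C(x)\}.$$
Fix $\varepsilon>0$ so small that
$$\text{if }C,C'\text{ are not linked, then }N_\varepsilon(C)\text{ and }N_\varepsilon(C')\text{ meet at most in a common apex.}\tag{2}$$
This is clearly possible for disjoint cells. For cells meeting only in a common apex $v$, it follows from the bound $|x-v|\le B(\operatorname{dist}(x,C)+\operatorname{dist}(x,C'))$ given by (★).

### C.2 Guards

A *guard* for $C$ is a CPWL function $\gamma_C\ge0$ on $Q$ such that, for some $\delta,B>0$,
$$\gamma_C=0\ \text{ on }N_\delta(C),\qquad\operatorname{dist}(\cdot,C)\le\tfrac\varepsilon2d_C+B\gamma_C\ \text{ on }Q.$$

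Let $u$ be CPWL and non-positive at the apex of $C$, if there is one. By (★), $u\le B'd_C$. At a zero of $u-M\gamma_C$ we thus have $\gamma_C\le B'd_C/M$. Therefore
$$\{u-M\gamma_C=0\}\subseteq N_\varepsilon(C)\qquad\text{for all large }M.\tag{3}$$
We say that a neuron with pre-activation $\pm(u-M\gamma_C)$ satisfying (3) is *attached* to $C$.

Suppose also that $u$ vanishes on no open subset of $\{\gamma_C=0\}$. Then this neuron is non-degenerate for all but finitely many $M$. We always avoid the exceptional values.

For a nonzero affine function $h$, define
$$\rho_C(h)=(h\pm M\gamma_C)_+,$$
where $M$ is large and the sign is $+$ exactly when $C$ has an apex at which $h>0$. This is one non-degenerate neuron attached to $C$, and
$$|\rho_C(h)-h_+|\le M\gamma_C.\tag{4}$$

**Lemma 11 (One Layer per Level).** *Every cell $C$ of level $k$ has a guard computed by $k$ hidden layers. For $k\geq1$, it uses at most four neurons beyond those for the guard of its parent, all attached to the parent.*

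*Proof.* Take $\gamma_Q=0$. Let $C$ have parent $P$, and write $C=\{h_1\le0,\dots,h_s\le0\}$ with $h_i$ affine and $s\le4$. Choose an affine $\psi$ as follows. If $C$ has no apex, take $\psi=1$. Otherwise let $\psi$ vanish at the apex and be positive on the rest of $C$. In either case, $\psi\ge c\,d_C$ on $C$ for some $c>0$, and $|\psi|$ is at most a constant times $d_C$ on $Q$.

For small $\eta>0$, put $g_i=h_i-\eta\psi$. Using one common $M$, set
$$\gamma_C=\sum_i\rho_P(g_i)+4M\gamma_P.$$
By (4), $\gamma_C\ge\sum_i(g_i)_+$. By (★),
$$\operatorname{dist}(\cdot,C)\le B\sum_i(h_i)_+\le B\gamma_C+4B\eta|\psi|.$$
For small $\eta$ this is the second guard condition.

For the first condition, note that $g_i+\eta c\,d_C\le0$ on $C$. By (★), it is at most $B'\operatorname{dist}(\cdot,C)$ on $Q$. Hence all $g_i\le0$ on $N_\delta(C)$ for small $\delta$.

Also $\gamma_P=0$ on $N_\delta(C)$ for small $\delta$. Indeed, if $P$ has an apex lying in $C$, then it is the apex of $C$ and $d_P=d_C$. In all other cases $d_P$ is bounded below near $C$. Thus $\gamma_C=0$ on $N_\delta(C)$. ∎

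Fix these guards, and fix one $\delta$ that works for all cells.

### C.3 Tents

Consider a tetrahedron in $\mathbb R^3$ with no vertical face. Its *tent* $\tau(x)$ is the length of its vertical fiber over $x\in\mathbb R^2$. A cell $C$ *holds* a non-negative function if the support of the function meets $Q$ only inside $N_{\delta/2}(C)$, and the function vanishes at the apex of $C$, if there is one.

**Lemma 12 (Computing a Tent).** *A tent held by $C$ can be computed on $Q$ from the inputs and $\gamma_C$ using two further layers and at most four non-degenerate neurons, all attached to $C$.*

*Proof.* The tetrahedron has either two upper and two lower faces, or three of one kind and one of the other. Accordingly, $\tau$ has one of the forms

- (a) $\tau=\mu_+$, with $\mu=\min(a_1,a_2)-\max(b_1,b_2)$;
- (b) $\tau=\min(\mu_+,(\lambda_3)_+)$, with $\mu=\min(\lambda_1,\lambda_2)$.

Here $a_i,b_i,\lambda_i$ are affine. If $C$ has apex $v$, then $\tau(v)=0$. After permuting the $\lambda_i$ in case (b), we may therefore assume $\mu(v)\le0$.

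In both cases $\mu$ is an affine function minus at most two terms $h_+$. Replace each such term by $\rho_C(h)$ to obtain $\tilde\mu$, and put $u=\tilde\mu-M'\gamma_C$ with $M'>2M$. By (4),
$$u\le\mu-(M'-2M)\gamma_C,\qquad u=\mu\ \text{ wherever }\gamma_C=0.$$
Since $\tau=0$ wherever $\gamma_C>0$, in case (a) we have $u_+=\tau$.

In case (b), put $\nu=\rho_C(\lambda_3)$ and output
$$u_+-(u-\nu)_+=\min(u_+,\nu).$$
This equals $\tau$ wherever $\gamma_C=0$. It remains to show that $u\le0$ on $W=\{\gamma_C>0,\ \nu>0\}$.

Let $x\in\overline W$ satisfy $\gamma_C(x)=0$. By continuity, $\lambda_3(x)\ge0$. If $\mu(x)>0$, then $x$ lies in the support of $\tau$ and is not the apex. A neighborhood of $x$ in $Q$ then lies in $N_\delta(C)$, where $\gamma_C=0$. This contradicts $x\in\overline W$. Hence $\mu(x)\le0$, and (★) gives $\mu\le B\gamma_C$ on $\overline W$. Thus $u\le0$ on $W$ for large $M'$.

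Both $\tilde\mu$ and $\tilde\mu-\nu$ are non-positive at the apex. By (3), the neurons $u$ and $u-\nu$ are attached to $C$ for large $M'$. On open subsets of $\{\gamma_C=0\}$, their affine pieces are differences of two distinct face planes. So they can be taken non-degenerate. ∎

**Lemma 13 (Decomposition into Tents).** *On $Q$, the function $f$ is a constant plus a signed sum of tents. Each tent can be assigned to a cell that holds it, with $O(r)$ tents assigned to each cell.*

*Proof.* Add a constant so that $f>0$.

*Step 1: the vertices.* For each vertex $v$ of $G$, let $\pi_v(x)=(f(v)-M_1|x-v|)_+$. For large $M_1$, these functions have disjoint supports, each support meets only triangles containing its vertex, and
$$f_0=f-\sum_v\pi_v\ge0.$$
Moreover, $f_0$ vanishes at every vertex of $G$.

Assign $\pi_v$ to a cell $C$ of largest possible level that contains $v$ as a non-apex point. Such a cell exists because $Q$ has no apex, and it holds $\pi_v$ when $M_1$ is large. If $C$ has children, then $v$ is the apex of one of them. Otherwise $v$ is a vertex of a triangle meeting $\operatorname{int}C$. So each cell receives $O(r)$ of these functions.

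*Step 2: a subdivision for $f_0$.* Take a cell $C$ of level $K-1$ and a triangle $\Delta$ of $G$ meeting its interior. Cut $C\cap\Delta$ along the $O(1)$ lines containing the creases of $\pi_v$ for the three vertices $v$ of $\Delta$. This divides $C$ into $O(r)$ convex *tiles*, each with $O(1)$ corners, on which $f_0$ is affine.

Call the corners of tiles *nodes*. They divide the boundaries of the tiles into segments, called *arcs*. Let $\Sigma$ consist of the closed tiles, together with the closed arcs and the nodes not contained in $\partial Q$. Counting the members of $\Sigma$ around each point gives
$$\mathbf 1_Q=\sum_{\sigma\in\Sigma}(-1)^{\dim\sigma}\mathbf 1_\sigma.\tag{5}$$

Each node is a corner of some tile. Each endpoint of an arc in $\Sigma$ is a corner of one of the two tiles adjacent to that arc, since otherwise those two tiles would cover a neighborhood of it. We can therefore assign every $\sigma$ to a tile containing it, with $O(1)$ per tile. This assigns $O(r)$ members of $\Sigma$ to each cell of level $K-1$.

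*Step 3: an alternating sum.* Let $M_2$ exceed the Lipschitz constant of $f_0$. Using McShane's extension formula [12], define
$$\varphi_\sigma(x)=\Big(\max_{y\in\sigma}\big(f_0(y)-M_2|x-y|\big)\Big)_+.$$
For $x\in Q$ and $t>0$, consider the finite union of convex polygons
$$Y=\{y\in Q:\ f_0(y)-M_2|x-y|\ge t\}.$$
It is empty if $f_0(x)<t$, and star-shaped about $x$ otherwise. Each $Y\cap\sigma$ is convex, and is non-empty exactly when $\varphi_\sigma(x)\ge t$.

Multiply (5) by $\mathbf 1_Y$ and apply the Euler characteristic, which extends linearly to indicator functions of compact polyhedral sets. We obtain
$$\mathbf 1\{f_0(x)\ge t\}=\sum_\sigma(-1)^{\dim\sigma}\mathbf 1\{\varphi_\sigma(x)\ge t\}.$$
Integrating over $t>0$ gives $f_0=\sum_\sigma(-1)^{\dim\sigma}\varphi_\sigma$ on $Q$.

Since $f_0$ vanishes at every apex, there is a $\Lambda$ with $f_0\le\Lambda d_C$ for all cells $C$. If $\sigma\subseteq C$ and $\varphi_\sigma(x)>0$, then some $y\in C$ satisfies
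$$M_2|x-y|<\Lambda d_C(y)\le\Lambda\big(d_C(x)+|x-y|\big).$$
Also $\varphi_\sigma\le f_0$ on $Q$. Thus $C$ holds $\varphi_\sigma$ when $M_2$ is large.

*Step 4: tetrahedra.* The solid between the plane and the graph of $\pi_v$, or of a nonzero $\varphi_\sigma$, is a convex polytope with $O(1)$ vertices and no vertical facet. Triangulate its boundary and cone from a generic interior point. The resulting $O(1)$ tetrahedra have no vertical faces. Their tents are non-negative and sum to the original function, so the same cell holds them. ∎

### C.4 Counting Regions

Lemmas 11–13 give a non-degenerate network of depth $(K-1)+2=L$ that computes $f$. Apart from copying neurons, which never switch, every neuron is attached to a cell, with $O(r)$ neurons per cell. Including copies, there are $O_L(r^K)=O_L(p)$ neurons.

Each attached neuron depends on only $O(L)$ other attached neurons. Its zero set is therefore a union of $2^{O(L)}$ segments, some possibly single points. If the neuron is attached to $C$, these segments lie in $N_\varepsilon(C)$.

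Remove the segments from $\operatorname{int}Q$ one at a time. By (2), a segment belonging to $C$ meets those of cells not linked to $C$ in at most one point, the apex of $C$. If it meets $j$ earlier segments of linked cells, its new part consists of at most $j+2$ intervals. Each interval adds at most one component to the complement.

All neurons have constant sign on each final component. By Lemma 10,
$$R(\mathcal N)\le2^{O(L)}r^2\cdot\#\{\text{linked pairs}\}\le2^{O(L)}r^{K+1}\le2^{O(L)}p^{1+1/K}.\qquad∎$$

## D Proof of Theorem 5

The lower bound is Lemma 1. For the upper bound, take a tree for $f$ with $T=T(f)$ leaves.

Extend $f$ to $\mathbb R^2$ by clamping each input coordinate to $[0,1]$. The extension has a decision tree with at most $3T+6$ leaves. To build it, first cut the plane into nine parts along the side lines of $Q$, and use the given tree inside $Q$. Then cut the four adjacent half-strips perpendicularly wherever a cut of that tree ends on $\partial Q$. We will simulate this extended tree on a large convex polygon $P\supset Q$.

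### D.1 Adding One Neuron

For a tiling $\mathcal S$ of $P$ by convex polygons, let $\mathrm{PL}(\mathcal S)$ be the space of continuous functions that are affine on each tile. A network *realizes* $\mathcal S$ if both of the following hold:

- no neuron vanishes at a point of $Q$ in the interior of a tile;
- every function in $\mathrm{PL}(\mathcal S)$ agrees on $Q$ with an affine combination of inputs and post-activations.

Such a network is non-degenerate, and it has at most as many activation regions as there are tiles meeting $Q$.

**Lemma 14 (Splitting a Chain).** *Suppose $\mathcal S$ is realized, and $z\in\mathrm{PL}(\mathcal S)$ is not identically zero on any tile. Suppose the tiles on which $z$ takes both signs form a chain, in which consecutive tiles share a segment where $z$ takes both signs. Then adding the neuron $z$ realizes the tiling $\mathcal S'$ obtained by splitting these tiles along $\{z=0\}$.*

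*Proof.* The first requirement is clear. For the second, let $g\in\mathrm{PL}(\mathcal S')$. On the $i$-th tile of the chain, $g$ is an affine function plus $c_iz_+$. Comparing the change of slope of $g$ along a shared segment gives $c_i=c_{i+1}$. Hence $g-c_1z_+\in\mathrm{PL}(\mathcal S)$. ∎

### D.2 Collars

A *collar* of a convex polygon $C$ consists of:

- points $v_1,\dots,v_k$ in cyclic order on $\partial C$, called *posts*, which include all corners of $C$;
- a convex polygon with corners $a_1,\dots,a_k$ in $\operatorname{int}C$, called the *core*.

We require that $C$ be tiled by the core and the triangles $v_iv_{i+1}a_i$ and $v_ia_{i-1}a_i$. The triangle $v_ia_{i-1}a_i$ is the *gate* of $v_i$.

We perform the cuts of the tree in order. At each stage every current polygon $C$ carries a collar, and the union of these tilings is realized. We also maintain two conditions on the cuts still to be made inside $C$.

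- **(I)** Every endpoint of such a cut on $\partial C$ is a post, and the cut leaves it through the interior of its gate.
- **(II)** Every other endpoint lies in the interior of the core.

To begin, take a circle enclosing $Q$ and all finite endpoints of cuts. Let $P$ be an inscribed polygon whose corners include all points where cuts meet the circle. Use enough corners that the polygon formed by the midpoints of its sides contains $Q$ and all those finite endpoints in its interior.

Take the corners of $P$ as posts, and a slightly shrunken copy of the midpoint polygon as core. Each gate then fills almost the whole angle at its post, so (I) and (II) hold. Only the core meets $Q$, so the network with no neurons realizes this tiling.

### D.3 Performing a Cut

Suppose the next cut joins the posts $v,v'$ of $C$. By (I), it crosses their gates and meets the boundary of the core at points $c,c'$, each interior to a side.

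Let $u_1,\dots,u_m$ be the endpoints of later cuts in $C$ that lie on the open segment $vv'$, listed starting from $v$. By (II), they lie strictly between $c$ and $c'$. Put $u_{-1}=v$, $u_0=c$ and $u_{m+1}=c'$.

We apply Lemma 14 several times. Each time we specify $z$ on the core, or on the two polygons $I^+,I^-$ that remain of it. We set $z=0$ at all other vertices of tiles in $C$ and interpolate linearly on the triangles. On every other current polygon, we set $z=-1$ on the core and $z=0$ on the boundary, and interpolate again.

The tiling of each current polygon is edge-to-edge, and $z$ vanishes on the boundaries of these polygons. Thus $z$ is continuous. In each step, every triangle in $C$ has a corner on the core, or on $I^\pm$, that lies off the line $vv'$, and $z$ is nonzero there. So $z$ vanishes identically on no tile. Fix a small $\eta>0$.

**Step 1: draw the cut.** On the core, let $z$ be a nonzero affine function vanishing on the line $vv'$. Then $z$ takes both signs exactly on the gate of $v$, the core and the gate of $v'$. These form a chain, and they are split along $vv'$.

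The core becomes two polygons $I^\pm$ sharing the side $cc'$. Let $a_0^\pm$ be the other corners of $I^\pm$ adjacent to $c$, and let $b^\pm$ be the other corners adjacent to $c'$.

**Step 2: separate the two halves.** Do the following for $j=0,\dots,m$. At the start, $I^\pm$ share the side $u_jc'$, and their other sides at $u_j$ are $u_ja_j^\pm$. The only other tiles containing $u_j$ are the two triangles $u_{j-1}u_ja_j^\pm$.

Choose $a_{j+1}^\pm$ in the interior of the side $u_ja_j^\pm$, within $\eta$ of $u_j$. Let $z$ be affine on each of $I^\pm$, with
$$z(u_j)=1,\qquad z(u_{j+1})=z(a_{j+1}^\pm)=0.$$
The two definitions agree on the shared side. The only vertex where $z>0$ is $u_j$. So $z$ takes both signs exactly on the four tiles around $u_j$, which form a chain.

The split removes the triangles $u_ju_{j+1}a_{j+1}^\pm$ from $I^\pm$, and we keep the names $I^\pm$ for what remains. It also divides $u_{j-1}u_ja_j^\pm$ along $u_{j-1}a_{j+1}^\pm$. If $j<m$, this is the starting configuration for $j+1$.

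**Step 3: detach the last point.** Now $I^+$ and $I^-$ share only $c'$. Choose $a_{m+2}^\pm$ and $e^\pm$ in the interiors of the sides $c'a_{m+1}^\pm$ and $c'b^\pm$, within $\eta$ of $c'$. Take $z=1$ on $I^-$, and let $z$ be affine on $I^+$ with
$$z(c')=1,\qquad z(a_{m+2}^+)=z(e^+)=0.$$
This splits the chain consisting of $u_mc'a_{m+1}^+$, $I^+$ and $v'c'b^+$, and removes the corner $c'$ from $I^+$. Repeat with $+$ and $-$ exchanged.

**The invariants.** Each half of $C$ now has a collar, with core $I^\pm$ and new posts $u_0,\dots,u_{m+1}$. Dropping the superscripts, the gate of $u_j$ is $u_ja_{j+1}a_{j+2}$ for $-1\le j\le m$. The gates of $c'$ and $v'$ are $c'a_{m+2}e$ and $v'eb$. All other gates are unchanged.

Let $\eta\to0$. The new cores converge to the two halves of the old core, so (II) holds for small $\eta$. The gates at $v$ and $v'$ converge to the halves of the old gates.

For $1\le j\le m$, the two sides of the gate at $u_j$ point toward $a_j$ and $a_{j+2}$. These points are within $\eta$ of $u_{j-1}$ and $u_{j+1}$, so the angle of the gate tends to the full half-plane. No later cut in $C$ ends at $c$ or $c'$. Hence (I) also holds for small $\eta$.

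### D.4 Counting Regions

The three steps add $3+4(m+1)+6=4m+13$ tiles. Each endpoint of a cut lies in the relative interior of at most one earlier cut. So the values of $m$ sum to at most twice the number of cuts, and there are at most $3T+5$ cuts.

Initially one tile meets $Q$. At the end, the number of such tiles is therefore at most
$$1+21(3T+5)\le170\,T.$$
The final tiling $\mathcal S$ refines the leaves of the tree, so the extension of $f$ lies in $\mathrm{PL}(\mathcal S)$. An affine output layer then computes $f$ on $Q$. ∎

## E Proofs of Corollary 6 and Proposition 7

### E.1 Proof of Corollary 6

A binary space partition of a set of segments recursively cuts the plane by lines until no open leaf meets a segment. Its *size* is the number of fragments into which the segments are divided. We use two published theorems of Tóth.

- Every set of $n$ pairwise disjoint segments in the plane has a binary space partition of size $O(n\log n/\log\log n)$ [19].
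- There are sets of $n$ pairwise disjoint segments for which every binary space partition has size $\Omega(n\log n/\log\log n)$ [18].

**Upper bound.** Take the $O(p)$ edges from Lemma 2, and shorten each by $\eta$ at both ends. They become disjoint, so the first theorem applies. Discard every cut that neither contains a fragment nor has fragments on both sides. The number of remaining cuts is at most twice the size, and all their lines meet $Q$.

Along some sequence $\eta\to0$, the shape of the tree is fixed and its oriented lines converge. No open leaf of the limiting tree meets an edge. Otherwise, for small $\eta$, the corresponding leaf would meet the shortened edge. Thus $T(f)=O(p\log p/\log\log p)$, and Theorem 5 applies.

**Lower bound.** Scale $n=\lfloor(p-1)/3\rfloor$ segments from the second theorem into $\operatorname{int}Q$. Let $f$ be their pyramid function from Appendix B. A tree for $f$ with $T$ leaves gives a binary space partition of these segments.

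Each time a segment is split, two new fragment ends are created on the boundaries of current polygons. When a fragment is eventually covered by a cut, any such end is an endpoint of that cut. Each of the $T-1$ cuts accounts for at most two ends, so there are at most $T-1$ splits. The size is therefore less than $n+T$, and
$$A(f)\ge T(f)=\Omega(p\log p/\log\log p).\qquad∎$$

### E.2 Proof of Proposition 7

The example uses two transverse families of wedges, in the spirit of Chazelle's polyhedron [4]. On $[0,n+1]^2\times[-\frac13,\frac13]$, let
$$f(x)=\sum_{i=1}^n\big(x_3-|x_1-i|\big)_++\sum_{j=1}^n\big(-x_3-|x_2-j|\big)_+.$$
Cut along $x_3=0$, and then along the $3n$ crease planes in each half. These planes do not cross inside that half, so $T(f)\le6n+2$.

Let $\mathcal N$ compute $f$, and let $q$ lie in an activation region of its restriction to the plane $x_3=0$. We claim that near $q$ in $\mathbb R^3$, every pre-activation and post-activation is an affine function plus a multiple of $(x_3)_+$.

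We argue by induction over the layers. If a pre-activation of this form is nonzero at $q$, then ReLU acts near $q$ as the identity or as zero. If it is zero at $q$, then it vanishes on the plane near $q$. It therefore equals $\beta x_3+\alpha(x_3)_+$, and its positive part has the same form. This proves the claim.

It follows that $f$ is affine on each side of the plane near $q$. This fails on the lines $x_1=i$ and $x_2=j$. The restricted network thus has at least $(n+1)^2$ activation regions.

By Lemma 1, any two of these regions give strictly opposite signs to some neuron. Choose a point in each. By continuity, sufficiently small three-dimensional balls around two of these points meet no common activation region of $\mathcal N$. Hence $R(\mathcal N)\ge(n+1)^2$. ∎
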